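\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}~~}

\begin{document}

\title{A Study on Input Weights of Extreme Learning Machine:\\
the Optimal Exponent for Diagonal Dominance\\ on Random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hidden layer output matrix of an extreme learning machine has full column rank if its rows at some selected samples form a strictly diagonally dominant block. This paper determines the growth exponent of the input weights needed for this on random data. Fix $d\ge2$, $\eps>0$, and a Gaussian or other rapidly decaying bell-shaped activation. With high probability, $n$ independent samples from any bounded density on $[0,1]^d$ split into at most $n^{\eps}$ groups, each having a diagonally dominant hidden layer with input weights of norm at most $n^{2/(d+1)}$. For layers with diagonal entries at least $1/2$, this exponent cannot be improved even on specially designed samples, while uniform samples kept in one group need weights of order at least $n/\log n$. The proof rests on a new digit construction. It also yields a compact set of full Hausdorff dimension $d$ in which every point $X$ lies on a hyperplane at distance at least $c|X-X'|^2$ from every other point $X'$ of the set.
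\end{abstract}

\section{Introduction}

Extreme learning machine (ELM), introduced by Huang, Zhu and Siew \cite{HZS}, trains a single-hidden layer feedforward network by fixing the hidden nodes and solving one least squares problem. Its success depends on the hidden layer output matrix $\mathbf H$. Suitable nodes make $\mathbf H$ invertible on distinct samples \cite{HB}, but randomly drawn nodes can leave it singular or nearly so \cite{Per,WCY}.

Wang, Cao and Yuan \cite{WCY} removed this risk with their effective extreme learning machine (EELM). They select $N$ of the $n$ samples, which we call anchors, and give each anchor a bell-shaped node that peaks there. The nodes are made so steep that the rows of $\mathbf H$ at the anchors form a strictly diagonally dominant block. The price is the size of the input weights. The authors end by observing that these can overflow, and they ask for a better method. This raises the question of how small the weights of a dominant layer can be on given data.

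In theory, this is a question of incidence geometry. A node with weight of norm $1/\delta$ is active on a slab of width about $\delta$, and the slab of each anchor must avoid the other anchors. When the points may be placed freely in the unit square, this is the minimal distance problem. Cohen, Pohoata and Zakharov \cite{CPZ} proved that $N\le\delta^{-3/2-o(1)}$. Logunov and Zakharov \cite{LZ} gave the first power improvement on the trivial construction with $N=\delta^{-1}$, and Hunter, Pohoata, Verstra\"ete and Zhang \cite{HPVZ} went further using sets without square differences. Recently Pohoata \cite{Po} reached $N=\delta^{-3/2+o(1)}$ using totally real number fields.

However, a learner does not design its samples. To copy such a configuration directly into a random sample, one needs a sample within about $\delta$ of each of its points. In the plane this takes about $N^{4/3}$ samples. For random points themselves, Logunov and Zakharov \cite[proof of Lemma 2.1]{LZ} obtained private strips of width about $(\log n)/n$ for a positive proportion of the points. The known examples therefore leave open whether the extremal exponent requires rare arithmetic data.

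This paper shows that it does not, in any fixed dimension $d\ge2$. Let the activation be bell-shaped and rapidly decaying, and draw $n$ independent samples from a bounded density on $[0,1]^d$. For every $\eps>0$ and $1\le R\le n^{2/(d+1)}$, with high probability the samples split into at most
\[
n^{1+\eps}R^{-(d+1)/2}
\]
groups, each carrying a dominant layer with weights of norm at most $R$ (Theorem~2.6). In particular, some $n^{1-\eps}$ of the samples need only weights $n^{2/(d+1)}$, and they can be found in nearly linear time. In the plane, the strips widen from $(\log n)/n$ to $n^{-2/3}$ once a factor $n^\eps$ of the points may be discarded. Up to the factor $n^\eps$, no data set does better among layers whose diagonal entries are at least $1/2$ (Corollary~4.5).

The main step is a family of plates of size $\sqrt\delta\times\dots\times\sqrt\delta\times\delta$ whose total volume is at least $c\delta^\eps$, such that the hyperplane of each plate misses all the others (Theorem~2.4). Because the volume is so large, a randomly moved copy of the family catches many samples. The limiting object is a compact set of full dimension whose points have hyperplanes that separate quadratically from the rest of the set, as the tangent planes of a sphere do (Theorem~2.7). It is a quantitative relative of the Nikodym-type sets studied in \cite{DGO}.

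The use of a strictly convex function of digits goes back to Behrend \cite{Be}. Tangents to parabolas drive the constructions in \cite{HPVZ,Po}, recursion over scales appears in \cite{LZ}, and quadratic corrections in a digit expansion are used for a different strip problem in \cite{MS}. The new ingredient is an interleaving of digit layers that uses almost every digit position. The converse is due to \cite{CPZ} for $d=2$, and we follow their scheme to cover all $d$.

Section~2 constructs the plates and proves the main theorems. Section~3 examines EELM and states the new algorithm. Section~4 gives its complexity and proves optimality. Section~5 contains discussions and conclusions.

\section{Separated plates and selection of input weights}

Throughout, $d\ge2$ and $k=d-1$. A point of $\R^d$ is written $X=(x,y)$ with $x\in\R^k$ and $y\in\R$. Positive constants $c,C$ may depend on $d$ and on other fixed parameters, but never on $n$, $N$, $R$ or $\delta$.

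A network with $N$ hidden nodes computes $\sum_{i=1}^N\beta_i\,g(W_i\cdot X+b_i)$. Its hidden layer output matrix $\mathbf H$ has entries $h_{ji}=g(W_i\cdot X_j+b_i)$. We assume that $g$ is \emph{bell-shaped}, meaning that $g:\R\to[0,1]$ is continuous, $g(0)=1$, and $g(t)=O(|t|^{-A})$ as $|t|\to\infty$ for every $A$. The main example is $g(t)=e^{-t^2}$.

\head{Definition 2.1.}\emph{Nodes $(W_i,b_i)$, $1\le i\le N$, are dominant with norm $R$ on the anchors $X_1,\dots,X_N$ if $|W_i|\le R$ and $h_{ii}\ge1/2$ for all $i$, and the square matrix $(h_{ji})$ is strictly diagonally dominant by rows or by columns.}

\medskip
The height of $X'=(x',y')$ above the hyperplane of slope $\xi\in\R^k$ through $X$ is
\[
D_\xi(X,X')=y'-y-\xi\cdot(x'-x).
\]

\head{Definition 2.2.}\emph{For $0<\delta\le1$, a $\delta$-plate of slope $\xi\in[0,1]^k$ is a set
\[
\{(x_0+u,\;y_0+\xi\cdot u+v):\ u\in[0,\sqrt\delta)^k,\ 0\le v<\delta\}.
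\]
A family of $\delta$-plates is separated if $|D_\xi(X,X')|\ge\delta$ whenever $X$ lies in a plate of the family with slope $\xi$ and $X'$ lies in another plate of the family.}

\medskip
A plate has volume $\delta^{(d+1)/2}$ and diameter at most $2d\sqrt\delta$. The plates of a separated family are disjoint.

First, we set up the digits. Fix integers $P,M\ge2$ and put
\[
B=20kPM,\qquad L=P+1,\qquad \gamma=\frac1{20B^2},\qquad \lambda_t=B^{2Lt+P(P-1)}.
\]
For integers $t\ge0$ and $0\le p<P$, define the position
\[
i(t,p)=1+Lt+Pp .
\]
These positions are distinct, since $i(t,p)\equiv1-p\pmod L$. Apart from an initial segment, they fill $P$ of every $P+1$ consecutive integers.

An \emph{array} $\ba$ consists of digits $a_{t,p}\in\{0,\dots,M-1\}^k$. Its $t$-th \emph{layer} is $a_t=(a_{t,0},\dots,a_{t,P-1})\in\Z^{kP}$. The array determines a point and a slope in $[0,1]^k$,
\[
x(\ba)=\sum_{t,p}a_{t,p}B^{-i(t,p)},\qquad
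\xi(\ba)=\sum_{t,p}a_{t,p}B^{-i(t,P-1-p)}.
\]
Thus the slope is obtained by reversing every layer. Let $\xi_t(\ba)$ be the part of the second sum that comes from the layers before $t$. If $\ba$ and $\ba'$ agree in those layers, then
\begin{equation}\tag{1}
\|x(\ba)-x(\ba')\|_\infty\le B^{-Lt},\qquad \|\xi(\ba)-\xi(\ba')\|_\infty\le B^{-Lt}.
\end{equation}
For $u,v\in(\Z^k)^P$ put $\Gamma(u,v)=\sum_{p=1}^{P-1}u_p\cdot v_{p-1}$, and define
\[
q_t(\ba)=B^{-2}\Big(\tfrac12|a_t|^2+B^{-1}\Gamma(a_t,a_{t+1})\Big).
\]
We say that $y\in\R$ is \emph{$t$-admissible for $\ba$} if
\begin{equation}\tag{2}
\dist\big(\lambda_t\,(y-\xi_t(\ba)\cdot x(\ba))-q_t(\ba),\ \Z\big)\le\gamma .
\end{equation}

The next lemma shows that this single condition separates all pairs whose first difference is in layer $t$, although the positions of that layer are interleaved with those of later layers.

\head{Lemma 2.3.}\emph{Suppose that $\ba$ and $\ba'$ agree in the layers before $t$ and differ in layer $t$. Let $y$ and $y'$ be $t$-admissible for $\ba$ and $\ba'$ respectively. Then}
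\[
\big|D_{\xi(\ba)}\big((x(\ba),y),(x(\ba'),y')\big)\big|\ge\frac1{4B^2\lambda_t}.
\]

\head{Proof.}Write $x,x',\xi$ for $x(\ba),x(\ba'),\xi(\ba)$, and write $D$ for the height in question. Put $\Delta=\ba'-\ba$ and $\xi_t=\xi_t(\ba)=\xi_t(\ba')$. Then
\begin{equation}\tag{3}
D=(y'-\xi_t\cdot x')-(y-\xi_t\cdot x)-(\xi-\xi_t)\cdot(x'-x).
\end{equation}
The quantity $\lambda_t(\xi-\xi_t)\cdot(x'-x)$ is the sum, over $s,s'\ge t$ and $0\le p,p'<P$, of the terms
\[
(a_{s,p}\cdot\Delta_{s',p'})\,B^{-2-e},\qquad e=L\tau+P\pi,\quad \tau=s+s'-2t\ge0,\quad \pi=p'-p .
\]
We sort these terms by $e$. Those with $e\le-2$ are integers.

Suppose that $|e|\le1$. Since $L(\tau+\pi)=e+\pi$ and $|e+\pi|\le P<L$, we get $\tau+\pi=0$, and so $e=\tau\ge0$. Hence $e=-1$ never occurs. The case $e=0$ means $s=s'=t$ and $p'=p$. The case $e=1$ means $\{s,s'\}=\{t,t+1\}$ and $p'=p-1$.

For a fixed $e\ge2$ we have $\tau\le e+P-1$. Moreover $(s,p)$ determines $(s',p')$, because positions are distinct. So there are at most $P(e+P)$ terms, each with $|a_{s,p}\cdot\Delta_{s',p'}|\le kM^2$. We have
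\[
\sum_{e\ge2}P(e+P)\,kM^2B^{-e}\le kP(2P+6)\frac{M^2}{B^2}\le\frac1{80}.
\]
Therefore, modulo $1$ and with $|r|\le1/80$,
\[
\lambda_t(\xi-\xi_t)\cdot(x'-x)\equiv
B^{-2}\Big(a_t\cdot\Delta_t+\frac{\Gamma(a_t,\Delta_{t+1})+\Gamma(a_{t+1},\Delta_t)}{B}+r\Big).
\]
On the other hand, by bilinearity,
\[
q_t(\ba')-q_t(\ba)=B^{-2}\Big(a_t\cdot\Delta_t+\tfrac12|\Delta_t|^2+\frac{\Gamma(a_t,\Delta_{t+1})+\Gamma(\Delta_t,a'_{t+1})}{B}\Big).
\]
Multiply (3) by $\lambda_t$ and apply (2) to $y$ and to $y'$. This gives $\lambda_tD\equiv B^{-2}V\pmod1$, where
\[
V=\tfrac12|\Delta_t|^2+\frac{\Gamma(\Delta_t,a'_{t+1})-\Gamma(a_{t+1},\Delta_t)}{B}+r',
\qquad |r'|\le\frac1{80}+\frac1{10}<\frac18 .
\]
The vector $\Delta_t$ is integral and nonzero. Hence the middle term is at most $2(M/B)\|\Delta_t\|_1\le|\Delta_t|^2/20$ in absolute value, and
\[
\tfrac14\le V\le|\Delta_t|^2\le kPM^2\le\tfrac12B^2 .
\]
So $\lambda_tD$ is at distance at least $1/(4B^2)$ from $\Z$. This proves Lemma~2.3.\quad$\Box$

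\medskip
For a given array, the $t$-admissible numbers form closed intervals of length $2\gamma/\lambda_t$, with centres spaced $1/\lambda_t$ apart. Call them intervals of level $t$. Put
\[
J=\gamma B^{2L}=B^{2P}/20,
\]
which is an integer. An interval of level $t$ has length $2J/\lambda_{t+1}$, so it contains at least $J$ intervals of level $t+1$. Also, $[0,1]$ contains an interval of level $0$.

\head{Theorem 2.4.}\emph{For every $\eps>0$ there is $c>0$ such that, for every $0<\delta\le1$, the cube $[0,2]^d$ contains a separated family of $\delta$-plates of total volume at least $c\delta^{\eps}$.}

\head{Proof.}First let $\delta=\delta_m:=\rho^2$, where $\rho=B^{-Lm-P^2}$ and $m\ge1$. Use the $M^{kPm}$ arrays whose layers vanish from $m$ on. For each such $\ba$, take all centres $\bar y\in[0,1]$ of intervals of level $m-1$ that are $t$-admissible for every $t<m$. There are at least $J^{m-1}$ of them. To each pair $(\ba,\bar y)$ attach the $\delta$-plate with corner $\bar X=(x(\ba),\bar y)$ and slope $\xi(\ba)$. It lies in $[0,2]^d$.

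Let $X,X'$ lie in two different plates, with corners $\bar X,\bar X'$, slopes $\xi,\xi'$ and offsets $(u,v),(u',v')$. Then
\[
D_\xi(X,X')=D_\xi(\bar X,\bar X')+(\xi'-\xi)\cdot u'+v'-v .
\]
If the two arrays coincide, then $|\bar y'-\bar y|\ge1/\lambda_{m-1}\ge2\delta$, so $|D_\xi(X,X')|\ge\delta$. Otherwise let $t<m$ be the first layer in which they differ. By Lemma~2.3 and $\rho\le B^{-L(t+1)-P^2}$,
\[
|D_\xi(\bar X,\bar X')|\ge\frac1{4B^2\lambda_t}\ge\frac{B^{2P-1}}4\,B^{-Lt}\rho\ge(k+2)B^{-Lt}\rho .
\]
By (1), the remaining terms total at most $(k+1)B^{-Lt}\rho$ in absolute value. Hence $|D_\xi(X,X')|\ge B^{-Lt}\rho\ge\delta$, and the family is separated.

Its volume is at least $M^{kPm}J^{m-1}\rho^{d+1}\ge c\,\delta^{\eps'}$, where
\[
\eps'=\frac{(d+1)\log B+kP\log(20kP)+\log20}{2L\log B}.
\]
As $M\to\infty$ this tends to $(d+1)/(2L)$. Choosing $P$ and then $M$ large gives $\eps'\le\eps$.

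For general $\delta\le\delta_1$, take the largest $m$ with $\delta_m\ge\delta$. Shrink each $\delta_m$-plate to the $\delta$-plate with the same corner and slope. This preserves separation and costs a constant factor in volume. For $\delta>\delta_1$, a single plate suffices. This proves Theorem~2.4.\quad$\Box$

\head{Remark 1.}\emph{One point from each plate gives $c\delta^{-(d+1)/2+\eps}$ points with private slabs. For $d=2$ this recovers the exponent of \cite{Po} without number fields. The additional freedom here is that each point may be placed anywhere in its plate.}

\medskip
With the plates available, we can select anchors from arbitrary data. Only pairs of samples at distance $O(\sqrt\delta)$ matter.

\head{Theorem 2.5.}\emph{Let $\eps>0$, $0<\delta\le1$, $n\ge2$ and $X_1,\dots,X_n\in[0,1]^d$. Put $r_{ij}=|X_i-X_j|$ and
\[
\Lambda=\max_i\sum_{j\ne i:\ r_{ij}\le2d\sqrt\delta}\frac{\delta}{\max\{\delta,r_{ij}\}} .
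\]
Then the samples split into at most $C\delta^{-\eps}(1+\Lambda)\log n$ groups, and there are vectors $\nu_i$ with $|\nu_i|\le\sqrt d$, such that
\[
|\nu_i\cdot(X_j-X_i)|\ge\delta\qquad\text{whenever $i\ne j$ are in the same group.}
\]}

\head{Proof.}Let $A$ be the union of the plates of Theorem~2.4. One \emph{round} consists of the following choices. Draw a uniformly random orthogonal matrix $U$ and an independent shift $S$, uniform in $[-d,d+2]^d$. Put $Y_i=UX_i+S$. From every plate that contains some of the $Y_i$, choose one of them uniformly at random.

If $i$ is chosen and its plate has slope $\xi$, put $\nu_i=U^T(-\xi,1)$. Then $|\nu_i|\le\sqrt d$. For every other chosen $j$,
\[
|\nu_i\cdot(X_j-X_i)|=|D_\xi(Y_i,Y_j)|\ge\delta .
\]

Fix $i$. For every $U$, the point $Y_i$ is uniform on a cube containing $[0,2]^d$. So the event $Y_i\in A$ has probability $\alpha=|A|/(2d+2)^d\ge c\delta^\eps$. Conditionally on this event, $U$ is still uniform and is independent of $Y_i$, hence of the slope $\xi$ of its plate.

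For $Y_j$ to lie in the same plate, we need
\[
r_{ij}\le2d\sqrt\delta\qquad\text{and}\qquad|(-\xi,1)\cdot U(X_j-X_i)|\le\delta .
\]
The second condition has conditional probability at most $C\delta/\max\{\delta,r_{ij}\}$, because $U(X_j-X_i)$ has a uniform direction. So the conditional expected number of other samples in the plate is at most $C\Lambda$. By Jensen's inequality, $i$ is chosen with probability at least $\alpha/(1+C\Lambda)$.

After $\lceil2\alpha^{-1}(1+C\Lambda)\log n\rceil$ independent rounds, every sample has been chosen with probability at least $1-1/n$. Assign each sample to the first round that chose it. This proves Theorem~2.5.\quad$\Box$

\head{Theorem 2.6.}\emph{Let $g$ be bell-shaped, $\eps>0$ and $1<s\le d$. Let $X_1,\dots,X_n$ be independent samples from a distribution on $[0,1]^d$ that gives mass at most $C_0r^s$ to every ball of radius $r$. Suppose that $n\ge n_0(d,s,C_0,g,\eps)$ and $1\le R\le n^{2/(s+1)}$. Then, with probability at least $1-1/n$, the samples split into at most
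\[
n^{1+\eps}R^{-(s+1)/2}
\]
groups, each of which has dominant nodes with norm $R$. In each group the diagonal entries of $\mathbf H$ equal $1$ and the other entries are at most $n^{-3}$.}

\emph{For a bounded density one may take $s=d$. The conclusion with $s=d$ also holds for every set of $n$ points of $[0,1]^d$ with mutual distances at least $c_0n^{-1/d}$, once $n\ge n_0(d,c_0,g,\eps)$.}

\head{Proof.}Put $\kappa=\eps/(d+2)$ and $\delta=\sqrt d\,n^\kappa/R$. If $\delta>1$, then $R^{(s+1)/2}\le n^\eps$ for large $n$, and $n$ groups of one sample suffice. Assume that $\delta\le1$, and note that $\delta\ge1/n$.

Condition on $X_i$. The terms in the $i$-th sum defining $\Lambda$ are independent and lie in $[0,1]$. Split the distances into dyadic ranges. Since $s>1$, each term has mean at most
\[
C\sum_{l\ge0:\ 2^l\delta\le4d\sqrt\delta}2^{-l}(2^l\delta)^s\le C\delta^{(s+1)/2}.
\]
A sum $\Sigma$ of independent variables in $[0,1]$ satisfies $\E e^{\Sigma}\le e^{2\E\Sigma}$. By Markov's inequality and a union bound over $i$, with probability at least $1-1/n$,
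\[
\Lambda\le Cn\delta^{(s+1)/2}+2\log n .
\]
In the deterministic case, at most $Cnr^d$ other samples lie within distance $r$ of $X_i$. The same dyadic sum then gives this bound with $s=d$.

Apply Theorem~2.5 with $\kappa$ in place of $\eps$. Since $nR^{-(s+1)/2}\ge1$, the number of groups is at most
\[
Cn^{1+\kappa(d+1)}R^{-(s+1)/2}\log^2n\le n^{1+\eps}R^{-(s+1)/2}
\]
for large $n$. Set
\begin{equation}\tag{4}
W_i=\frac R{\sqrt d}\,\nu_i,\qquad b_i=-W_i\cdot X_i .
\end{equation}
Then $|W_i|\le R$ and $h_{ii}=1$. For $j\ne i$ in the same group we have $|W_i\cdot X_j+b_i|\ge n^\kappa$. The decay of $g$ gives $h_{ji}\le n^{-3}$ for large $n$. This proves Theorem~2.6.\quad$\Box$

\head{Remark 2.}\emph{The exponent depends on the dimension $s$ of the distribution and not on the ambient dimension. For $R=n^{2/(s+1)}$ there are at most $n^\eps$ groups, so one of them has at least $n^{1-\eps}$ anchors.}

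\medskip
Using infinitely many layers gives the following geometric form of the construction.

\head{Theorem 2.7.}\emph{There are a compact set $F\subset\R^d$ of Hausdorff dimension $d$, a constant $c>0$, and a hyperplane $\mathcal H_X$ through each $X\in F$, such that}
\[
\dist(X',\mathcal H_X)\ge c\,|X-X'|^2\qquad(X,X'\in F).
\]

\head{Proof.}Fix $P$ and $M$. Let $F_{P,M}$ consist of the points $(x(\ba),y)$ such that $y\in[0,1]$ is $t$-admissible for $\ba$ for every $t$. This set is compact. The map $\ba\mapsto x(\ba)$ is injective, so we may give each such point the slope $\xi(\ba)$.

Lemma~2.3 and (1) give $|D_\xi(X,X')|\ge c|x-x'|^2$ on $F_{P,M}$. Since $|X-X'|\le C(|x-x'|+|D_\xi(X,X')|)$ and $D_\xi$ is bounded, we obtain
\begin{equation}\tag{5}
|D_\xi(X,X')|\ge c_{P,M}\,|X-X'|^2 .
\end{equation}

Choose the digits independently and uniformly. Given $\ba$, start from the leftmost interval of level $0$ in $[0,1]$, and pass repeatedly to a random one of the $J$ leftmost subintervals of the next level. This defines a probability measure on $F_{P,M}$.

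Arrays that differ in a layer before $t$ satisfy $\|x-x'\|_\infty\ge\frac12B^{-Lt-P^2}$. So a set of smaller diameter contains $x(\ba)$ with probability at most $M^{-kPt}$. Given $\ba$, an interval shorter than $1/(2\lambda_t)$ contains $y$ with probability at most $J^{-t}$. Hence a ball of radius $r$ has measure at most $Cr^{\sigma}$, where
\[
\sigma=\frac{kP\log M}{L\log B}+\frac{\log J}{2L\log B}\longrightarrow\frac{dP}{P+1}\qquad(M\to\infty).
\]
By the mass distribution principle, for each $j\ge1$ we can choose such a set $F_j$ of dimension at least $d-1/j$. Let $c_j\le1$ be its constant in (5).

We place these sets along a paraboloid. Put $w_j=2^{-j}e_1\in\R^k$, $v_j=\kappa4^{-j}$ and $u_j=c_jv_j$, with $\kappa>0$ small. Transform $F_j$ and its slopes by
\[
(x,y)\mapsto\big(w_j+u_jx,\ |w_j|^2+2u_jw_j\cdot x+u_jv_jy\big),\qquad\xi\mapsto2w_j+v_j\xi .
\]
This multiplies $D$ by $u_jv_j$, and multiplies distances by at most $Cu_j$. As $u_jv_jc_j=u_j^2$, each image satisfies (5) with a constant independent of $j$.

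Let $F$ be the union of the images and the origin. Give the origin slope $0$ and index $j=\infty$. The $j$-th piece lies within $O(v_j)$ of $(w_j,|w_j|^2)$, and its slopes lie within $O(v_j)$ of $2w_j$. For points in different pieces $i$ and $j$, therefore,
\[
D=|w_i-w_j|^2+O(v_i+v_j)\ge\tfrac12|w_i-w_j|^2
\]
when $\kappa$ is small, while their distance is $O(|w_i-w_j|)$. The set $F$ is compact and has dimension $d$. All slopes are bounded, so $|D|$ is comparable to the distance from the hyperplane. This proves Theorem~2.7.\quad$\Box$

\head{Remark 3.}\emph{If each $\mathcal H_X$ had the whole set on one side, the set would lie on the boundary of a convex set and have dimension at most $d-1$. Allowing points on both sides gains a full dimension at the same quadratic rate. Corollary~4.6 shows that the exponent $2$ cannot be lowered.}

\section{Extreme learning machine using separated plates}

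\subsection{Features of the EELM algorithm}

EELM sorts the anchors along one vector and takes all input weights parallel to it. Its anchors are chosen without regard to their positions. We show that parallel weights, and the use of all random samples in one group, each force nearly linear growth.

Since $g$ is uniformly continuous, there is $a_g>0$ such that $g\ge1/4$ within distance $a_g$ of $\{g\ge1/2\}$. Call an ordered pair $i\ne j$ \emph{near} if $|W_i\cdot(X_j-X_i)|\le a_g$. For dominant nodes, a near pair has $h_{ji}\ge1/4$, and the off-diagonal entries sum to less than $N$. Hence
\begin{equation}\tag{6}
\text{dominant nodes on $N$ anchors have at most $4N$ near pairs.}
\end{equation}

\head{Proposition 3.1.}\emph{Consider dominant nodes with norm $R\ge1$ on anchors in $[0,1]^d$.}

\emph{(i) If there are $N$ anchors and all weights are parallel, then $R\ge cN$.}

\emph{(ii) If the anchors are $n$ independent uniform samples, then with probability tending to one every such choice of nodes has $R\ge cn/\log n$.}

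\head{Proof.}(i) Project the anchors onto the common direction. Cover the projections by at most $1+\sqrt dR/a_g$ intervals of length $a_g/R$. Two anchors in one interval form a near pair. By Cauchy--Schwarz and (6), $N^2/(1+\sqrt dR/a_g)-N\le4N$.

(ii) Slabs have bounded VC dimension. By the $\eps$-net theorem \cite{HW}, with probability tending to one every open slab that meets the cube in volume at least $C(\log n)/n$ contains a sample. With probability tending to one there are also at least $2^{-d-1}n$ samples in $[1/4,3/4]^d$.

Put $w=\min\{a_g/R,1/8\}$. For each of these central samples $X_i$, take the slab of half-width $w$ through $X_i$ normal to $W_i$ (any such slab if $W_i=0$). It contains $\lfloor cwn/\log n\rfloor$ disjoint slabs of the above volume. So $i$ is the first member of at least $cwn/\log n-2$ near pairs. Now (6) gives $w\le C(\log n)/n$.\quad$\Box$

\subsection{Improvement for the size of input weights}

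The proofs of Theorems~2.4--2.6 give the following method.

\head{Algorithm.}Given samples $X_1,\dots,X_n\in[0,1]^d$, targets $T$, a bell-shaped $g$, and $s,\eps$ as in Theorem~2.6, put $R=n^{2/(s+1)}$. Take $\delta$ and the plates as in the proof of that theorem.

\emph{Step 1.} Draw a random orthogonal matrix $U$ and a shift $S$, and form $Y_i=UX_i+S$.

\emph{Step 2.} Find the plate of each $Y_i=(x,y)$, if it has one. Round $x$ down to the grid $\rho\Z^k$ and test whether the result is $x(\ba)$ for an array whose layers vanish from $m$ on. If so, put $u=x-x(\ba)$ and round $y-\xi(\ba)\cdot u$ down to a centre $\bar y$ of level $m-1$. Test that $\bar y\in[0,1]$, that (2) holds for all $t<m$, and that the two offsets are in range.

\emph{Step 3.} Choose one sample at random from each occupied plate. The samples chosen for the first time form a new group, with nodes given by (4). Repeat Steps 1--3 until every sample is in a group.

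\emph{Step 4.} Take the nodes of the largest group, say $N$ of them. Form the $n\times N$ matrix $\mathbf H$ on all samples and return $\beta=(\mathbf H^T\mathbf H)^{-1}\mathbf H^TT$.

\head{Remark 4.}\emph{The rows of $\mathbf H$ at the anchors form a matrix within $n^{-2}$ of the identity in operator norm. So the least singular value of $\mathbf H$ is at least $1-n^{-2}$. In particular, Step 4 is well defined and $|\beta|\le|T|/(1-n^{-2})$.}

\section{Complexity and performance}

Count real arithmetic, rounding down and random draws as single operations. Step 2 takes $O(m)=O(\log n)$ operations per sample, and Step 3 is a sort. Under the hypotheses of Theorem~2.6, with probability at least $1-2/n$ there are at most $n^\eps$ rounds. The selection then costs $O(n^{1+\eps}\log n)$ operations and returns $N\ge n^{1-\eps}$ nodes.

The rest of this section compares the result with the best that any method can achieve on any data.

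\subsection{Benchmarking with arbitrary configurations}

\head{Theorem 4.1.}\emph{Let $\eps>0$ and $0<\delta\le1$. Suppose that $X_1,\dots,X_N\in[0,1]^d$ lie on hyperplanes $\mathcal H_1,\dots,\mathcal H_N$ respectively, and that $\dist(X_j,\mathcal H_i)\ge\delta$ for all $i\ne j$. Then $N\le C\delta^{-(d+1)/2-\eps}$.}

\medskip
For $d=2$ this is \cite[Theorem 1.1]{CPZ}. That statement is planar, so we give a proof for all $d$. The anisotropic cells, the uniformization, and the combination of an initial estimate with a high-frequency estimate are taken from \cite{CPZ}. A related initial estimate appears in \cite{DGO}. Lemma~4.2 is a form of the double large sieve \cite{BI}. Lemma~4.4 replaces the analysis of Lipschitz functions in \cite{CPZ}, and uses the known approximate midconvexity of the Takagi function \cite{HP}.

Put $\sigma_0=(d+1)/2$ and $e(t)=e^{2\pi it}$. A \emph{flag} is a point $z=(x,y,\xi)$ of $\Omega=[0,1)^{2k+1}$. Write $y^*=y-\xi\cdot x$ for its intercept, and put
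\[
D(z,z')=y'-y-\xi\cdot(x'-x)=y'-y^*-\xi\cdot x'.
\]
For a probability measure $\mu$ on $\Omega$, let $E_1(w)$ be the probability that two independent flags have their points $(x,y)$ within distance $w$. Let $E_2(w)$ be the same probability for $(\xi,y^*)$. Finally, put
\[
\Phi(\lambda)=\iint e(\lambda D(z,z'))\,d\mu(z)\,d\mu(z').
\]

\head{Lemma 4.2.}\emph{For $T\ge1$,}
\[
\int_{T\le|\lambda|\le2T}|\Phi(\lambda)|\,d\lambda\le CT^{\sigma_0}\big(E_1(1/T)E_2(1/T)\big)^{1/2}.
\]

\head{Proof.}For a measurable map $p:\Omega\to\R^d$, a weight $|\theta(z)|\le2$ and $T'>0$, we have
\begin{equation}\tag{7}
\int_{|\zeta|\le T'}\Big|\int\theta\,e(\zeta\cdot p)\,d\mu\Big|^2d\zeta\le CT'^{\,d}\,(\mu\otimes\mu)\{|p(z)-p(z')|\le1/T'\}.
\end{equation}
To see this, majorize the indicator of the ball by a nonnegative function whose Fourier transform is $O(T'^{\,d})$ and is supported in the ball of radius $1/T'$. Then expand the square.

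By symmetry it suffices to treat $\lambda>0$. Choose a smooth even $\varphi$ supported in $[-1,1]^k$ with $\hat\varphi\ge1/2$ on $[0,1]^k$. Define
\[
F_\lambda(u)=\int e(\lambda y')\,\lambda^k\varphi(\lambda(u-x'))\,d\mu(z'),\qquad
G_\lambda(u)=\int\frac{e(-\lambda(y^*+\xi\cdot u))}{\hat\varphi(\xi)}\,d\mu(z).
\]
Then $\Phi(\lambda)=\int F_\lambda G_\lambda\,du$, and $F_\lambda$ is supported in $[-1,2]^k$. The substitution $\omega=\lambda u$ and (7) give
\[
\int_T^{2T}\!\!\int_{[-1,2]^k}|G_\lambda|^2\,du\,d\lambda\le CT^{-k}T^dE_2(1/T).
\]
By Plancherel's theorem,
\[
\int|F_\lambda|^2\,du=\int|\hat\varphi(\omega/\lambda)|^2\,\Big|\int e(\lambda y'-\omega\cdot x')\,d\mu(z')\Big|^2d\omega .
\]
Integrate over $T\le\lambda\le2T$. Apply (7) on balls of radius $2^jT$, $j\ge1$, and use the rapid decay of $\hat\varphi$. The result is at most $CT^dE_1(1/T)$. Cauchy--Schwarz finishes the proof.\quad$\Box$

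\medskip
Write $\Ent$ for entropy and $\MI$ for mutual information, with natural logarithms.

\head{Lemma 4.3.}\emph{Let $q\ge1$ be an integer. For a flag with law $\mu$, put $\Pi=\lfloor q(x,y)\rfloor$ and $\Theta=\lfloor q\xi\rfloor$, coordinatewise. Then}
\[
(\mu\otimes\mu)\{|D|\le C/q\}\ge cq^{-1}e^{-\MI(\Pi;\Theta)} .
\]

\head{Proof.}For values $\pi=q(\bar x,\bar y)$ and $\theta=q\bar\xi$, put $\ell(\pi,\theta)=\lfloor q(\bar y-\bar\xi\cdot\bar x)\rfloor$. This takes at most $Cq$ values. For independent flags $z,z'$, the event $\ell(\Pi',\Theta)=\ell(\Pi,\Theta)$ implies $|D(z,z')|\le C/q$.

For fixed $\theta$, let $w_\theta$ be the law of $\ell(\Pi,\theta)$, and let $v_\theta$ be its law conditionally on $\Theta=\theta$. The above event has probability $\E\,w_\Theta(\ell(\Pi,\Theta))$. By the data processing inequality for relative entropy,
\[
-\E\log w_\Theta(\ell(\Pi,\Theta))=\E\big[\Ent(v_\Theta)+\mathrm{KL}(v_\Theta\|w_\Theta)\big]\le\log(Cq)+\MI(\Pi;\Theta).
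\]
Jensen's inequality finishes the proof.\quad$\Box$

\head{Lemma 4.4.}\emph{Let $0<\eta\le1$ and $J_0\ge1$, and let $m$ be large in terms of $d,\eta,J_0$. Let $f$ be a real function on the integer pairs $a,b\ge0$ with $a+b\le m$. Assume that $f(0,0)=0$, that raising $a$ or $b$ by one raises $f$ by an amount in $[0,d]$, and that $f\ge(\sigma_0+4\eta)m$ when $a+b=m$. Call $(a,b)$ regular if $a+b<m$ and
\begin{equation}\tag{8}
f(a+r,b)+f(a,b+r)-2f(a,b)\ge2(\sigma_0+\eta)r\qquad(0\le r\le m-a-b).
\end{equation}
Then for some $b$ there are at least $J_0$ regular pairs $(a,b)$.}

\head{Proof.}For an integer $l$ to be chosen, put
\[
h(u)=\frac\eta5\sum_{j=1}^l\dist(u,2^j\Z).
\]
We claim that
\begin{equation}\tag{9}
h(u+r)+h(u-r)-2h(u)\ge-2\eta r\qquad(r\ge0).
\end{equation}
The second difference of the $j$-th distance function is at least $-2^j$. So the terms with $2^j\le4r$ contribute at least $-8r$ to the sum. A term with $2^j>4r$ contributes negatively only if $(u-r,u+r)$ contains an odd multiple of $2^{j-1}$. This happens for at most one such $j$, and that term contributes at least $-2r$. This proves (9).

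For an integer $u$ uniform modulo $2^l$, the difference $h(u+1)-h(u)$ is $\eta/5$ times a sum of $l$ independent signs. So the periodic set
\[
\mathcal S=\{u\in\Z:\ |h(u+1)-h(u)|\le d+2\}
\]
has density tending to $0$ as $l\to\infty$. Fix $l$ so that this density is at most $\eta/(2dJ_0)$.

For an integer $\theta$, put
\[
F(a,b)=f(a,b)-(\sigma_0+2\eta)(a+b)-h(a-b+\theta).
\]
Then $F(0,0)\le0$. If $m$ is large, then $F\ge\eta m$ whenever $a+b\ge m-1$. Let $G(b)$ be the minimum of $F(a',b')$ over all pairs with $b'\ge b$. The function $G$ is nondecreasing, with $G(0)\le0$ and $G(m)\ge\eta m$.

If $G(b)<\eta m$, a minimizer has $a'+b'\le m-2$. Moving it by $(1,1)$ leaves the argument of $h$ unchanged, so $G(b+1)\le G(b)+2d$. Consequently at least $\eta m/(2d)$ values of $b$ satisfy both $G(b)<\eta m$ and $G(b)<G(b+1)$.

For each of these values, the minimum is attained at some $(a,b)$ with $a+b\le m-2$. Compare it with $(a+r,b)$ and $(a,b+r)$. By (9), the pair $(a,b)$ is regular. For $r=1$ the same comparisons give $h(u\pm1)-h(u)\le d$, where $u=a-b+\theta$. Together with (9), this gives $u\in\mathcal S$.

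Thus, for every $\theta$, at least $\eta m/(2d)$ regular pairs have $a-b+\theta\in\mathcal S$. Averaging over $\theta$ modulo $2^l$ shows that there are at least $J_0m$ regular pairs. They involve at most $m$ values of $b$.\quad$\Box$

\head{Proof of Theorem 4.1.}Suppose that the theorem fails. As $N\le C\delta^{-d}$ always holds, there are configurations with $\delta\to0$ and $N\ge\delta^{-\sigma_0-4\eta}$, for some fixed $0<\eta\le1$. Put
\[
t=\lceil(d+7)/(2\eta)\rceil,\qquad J_0=(kt+1)t,
\]
and fix $m$ as in Lemma~4.4.

After a permutation of coordinates, at least $N/d$ of the hyperplanes have slopes in $[-1,1]^k$. Apply the map $(x,y)\mapsto\big(x/2,\,(y+\sum_jx_j)/(2d+1)\big)$, and put $K=\lceil((2d+1)/\delta)^{1/m}\rceil$. We obtain sets $Z\subset\Omega$, with $K\to\infty$, such that
\[
cK^{(\sigma_0+4\eta)m}\le|Z|\le CK^{dm},\qquad|D(z,z')|\ge K^{-m}\quad(z\ne z'\in Z).
\]

\emph{Step 1: cells.} Two flags lie in the same \emph{cell of type} $(a,b)$ if they have the same values of
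\[
\xi_0=K^{-b}\lfloor K^b\xi\rfloor,\qquad\lfloor K^ax\rfloor,\qquad\lfloor K^{a+b}(y-\xi_0\cdot x)\rfloor .
\]
For fixed $b$, these partitions are nested in $a$. Taking the fractional parts of $K^ax$, $K^{a+b}(y-\xi_0\cdot x)$ and $K^b\xi$ rescales a cell into $\Omega$ and multiplies $D$ by $K^{a+b}$. In particular, a cell with $a+b=m$ contains $O(1)$ flags of $Z$.

For a fixed flag $z$, consider the flags $z'$ with
\begin{equation}\tag{10}
|x'-x|\le CK^{-a},\qquad|\xi'-\xi|\le CK^{-b},\qquad|D(z,z')|\le CK^{-a-b}.
\end{equation}
They meet $O(1)$ cells of type $(a,b)$. Indeed, there are $O(1)$ choices for the first two labels, and for each choice $y'-\xi_0\cdot x'$ varies by $O(K^{-a-b})$. Conversely, every cell lies in a set of the form (10). Hence a cell of type $(a+1,b)$ or $(a,b+1)$ meets $O(1)$ cells of type $(a,b)$. Counting labels in the same way, a cell of type $(a,b)$ meets $O(K^d)$ cells of each of those two types.

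\emph{Step 2: uniformization.} Let $m'$ be the number of types with $a+b\le m$. For each flag and each type, record the number of flags of $Z$ in its cell, rounded down to a power of two. Keep only the flags with the most common record $(n_{a,b})$. At least $|Z|/\Lambda_0$ remain, where $\Lambda_0=(C\log K)^{m'}$. They occupy at most $|Z|/n_{a,b}$ cells of type $(a,b)$.

Now repeatedly empty any cell of type $(a,b)$ that holds fewer than $n_{a,b}/(2m'\Lambda_0)$ remaining flags. This removes at most $|Z|/(2\Lambda_0)$ flags in total. Rename the remaining set $Z$, and pass to a subsequence. Every occupied cell of type $(a,b)$ now holds
\[
|Z|\,K^{-f(a,b)+o(1)}
\]
flags, for a fixed function $f$. By Step 1, $f$ satisfies the hypotheses of Lemma~4.4.

\emph{Step 3: choice of a cell.} By Lemma~4.4, there are $b$ and $a_0<\dots<a_{kt}$, with gaps at least $t$, such that every $(a_j,b)$ is regular. For a uniformly random flag of $Z$, let $Q_a$ be its cell of type $(a,b)$, and let $\Theta=\lfloor K^{b+t}\xi\rfloor$. The entropy $\Ent(\Theta\mid Q_a)$ is nonincreasing in $a$ and lies in $[0,kt\log K]$. So for some $a=a_j$ with $j<kt$,
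\[
\MI(\Theta;Q_{a+t}\mid Q_a)=\Ent(\Theta\mid Q_a)-\Ent(\Theta\mid Q_{a+t})\le\log K .
\]
Choose an occupied cell $Q$ of type $(a,b)$ within which this mutual information is at most $\log K$. Rescale $Q$, and let $\mu$ be the uniform measure on its flags. Put $r_0=m-a-b$, so that $r_0>t$.

For $0\le r\le r_0$, the flags that are close to a given flag in the sense of $E_1(K^{-r})$ lie in $O(1)$ cells of type $(a+r,b)$. Those that are close in the sense of $E_2(K^{-r})$ lie in $O(1)$ cells of type $(a,b+r)$. The latter follows from (10) and $D(z,z')=y'^*-y^*+(\xi'-\xi)\cdot x'$. Hence (8) gives
\begin{equation}\tag{11}
\big(E_1(K^{-r})E_2(K^{-r})\big)^{1/2}\le K^{-(\sigma_0+\eta)r+o(1)}\qquad(0\le r\le r_0).
\end{equation}
Cells with $a+b=m$ hold $O(1)$ flags. So (8) with $r=r_0$ also gives $|Z\cap Q|\ge K^{(\sigma_0+\eta)r_0-o(1)}$.

\emph{Step 4: counting at two scales.} Fix a smooth $\chi\ge0$ of integral one, supported in $[-1,1]$ and positive on $[-1/2,1/2]$. Put
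\[
I(w)=\iint w^{-1}\chi(D/w)\,d\mu\,d\mu=\int\hat\chi(w\lambda)\Phi(\lambda)\,d\lambda .
\]
Lemma~4.3 with $q=K^t$ gives $I(w_1)\ge cK^{-1}$ for $w_1=CK^{-t}$. At the scale $w_0=K^{-r_0}$, only the pairs $z=z'$ contribute. Hence
\[
I(w_0)=\frac{\chi(0)K^{r_0}}{|Z\cap Q|}\le K^{-\eta r_0+o(1)}\le K^{-2+o(1)}.
\]

We estimate $I(w_1)-I(w_0)$ on dyadic ranges $T\le|\lambda|\le2T$. Suppose first that $K^r\le T<K^{r+1}$ with $0\le r<r_0$. Then
\[
|\hat\chi(w_1\lambda)-\hat\chi(w_0\lambda)|\le C(w_1T)^\eta\le CK^{\eta(r+1-t)}.
\]
By Lemma~4.2 and (11), the integral of $|\Phi|$ over the range is at most $K^{\sigma_0-\eta r+o(1)}$. So the range contributes at most
\[
K^{\sigma_0+\eta-\eta t+o(1)}\le K^{-2+o(1)}.
\]
There are $O(\log K)$ such ranges.

For $T\ge K^{r_0}$, bound both values of $\hat\chi$ by $C(w_0T)^{-d-1}$ and use (11) with $r=r_0$. These ranges contribute at most $K^{-\eta r_0+o(1)}$ in total. The range $|\lambda|\le1$ contributes $O(w_1)$.

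Altogether $cK^{-1}\le I(w_1)\le K^{-2+o(1)}$, a contradiction. This proves Theorem~4.1.\quad$\Box$

\subsection{Benchmarking of the weights and of the separation}

\head{Corollary 4.5.}\emph{Let $g$ be bell-shaped and $\eps>0$. If $N$ points of $[0,1]^d$ have dominant nodes with norm $R\ge1$, then $N\le CR^{(d+1)/2+\eps}$.}

\head{Proof.}By (6) and Tur\'an's theorem, some $N/9$ or more of the anchors contain no near pair. If there are at least two of them, their weights are nonzero. The hyperplanes through them normal to their weights then satisfy Theorem~4.1 with $\delta=\min\{1,a_g/R\}$.\quad$\Box$

\medskip
Consider $n$ independent samples from a bounded density on $[0,1]^d$, and let $R=n^\theta$ with $\theta>0$ fixed. By Theorem~2.6 and Corollary~4.5, with probability tending to one, the largest possible number of anchors and the least possible number of groups are respectively
\[
n^{\min\{1,\,\theta(d+1)/2\}+o(1)}\qquad\text{and}\qquad n^{\max\{0,\,1-\theta(d+1)/2\}+o(1)} .
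\]
Theorem~2.6 is also sharp for every integer $2\le s<d$. To see this, take the uniform distribution on an $s$-dimensional face and apply Corollary~4.5 in that face. The comparison for dominant nodes is as follows.

\begin{center}\small
\begin{tabular}{lll}
\hline
Setting & Anchors & Largest weight\\ \hline
Parallel weights, any data & $N$ & at least $cN$\\
Any weights, all uniform samples in one group & $n$ & at least $cn/\log n$\\
Section 3.2, samples from a bounded density & at least $n^{1-\eps}$ & at most $n^{2/(d+1)}$\\
Any weights, any data & $N$ & at least $cN^{2/(d+1)-\eps}$\\ \hline
\end{tabular}
\end{center}

\head{Corollary 4.6.}\emph{Let $1\le\theta<2$. Suppose that a bounded set $F\subset\R^d$ has hyperplanes $\mathcal H_X\ni X$ with $\dist(X',\mathcal H_X)\ge c|X-X'|^\theta$ for all $X,X'\in F$. Then the upper box dimension of $F$ is at most $d-(d-1)(1/\theta-1/2)$, which is less than $d$.}

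\head{Proof.}We may assume that $F\subset[0,1]^d$. Take $N_\delta$ points of $F$ with mutual distances at least $\delta$. Those within $\delta$ of $\mathcal H_X$ lie within $C\delta^{1/\theta}$ of $X$, so there are at most $C\delta^{-k(1-1/\theta)}$ of them. By Tur\'an's theorem, at least $cN_\delta\,\delta^{k(1-1/\theta)}$ of the points satisfy the hypothesis of Theorem~4.1. Hence $N_\delta\le C\delta^{-\sigma_0-k(1-1/\theta)-\eps}$ for every $\eps>0$.\quad$\Box$

\section{Discussions and conclusions}

For bell-shaped, rapidly decaying activations in a fixed dimension $d\ge2$, this paper has found the exponent of the input weights that diagonal dominance requires on samples from a bounded density. Three features distinguish the result from EELM.

\begin{enumerate}
\item[(1)] The weights on $N$ anchors have size $N^{2/(d+1)+o(1)}$, and this exponent is optimal. No improvement in sorting along a single direction can reach it, since parallel weights need size at least $cN$.
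\item[(2)] The data need no arithmetic structure. Up to a factor $n^{o(1)}$, a random sample contains as many anchors as the best designed configuration of $n$ points.
\item[(3)] The selection matters. For uniform samples, passing from one group to $n^{o(1)}$ groups lowers the weight exponent from $1$ to $2/(d+1)$, and the groups are found in nearly linear time.
\end{enumerate}

These results are asymptotic. The constants grow rapidly as $\eps\to0$, so no claim is made about practical sample sizes. The theorems concern rank and the size of the weights. They do not bound the testing error, and Remark~4 bounds only the least singular value of the rectangular matrix $\mathbf H$.

Finally, the true size of the factor $n^{o(1)}$ remains open. Proposition~3.1 shows that one group is not enough. It is not known to us whether a polylogarithmic number of groups, or even a bounded number, already permits weights $n^{2/(d+1)+o(1)}$.

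\end{document}
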